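# A Conservation Theorem for Polyhedral Abstraction in Context and its Decidability for Boundedly Ambiguous Residual Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral abstraction replaces a reachability question about a Petri net $N_1$ by a question about a residual net $N_2$, related to it by a Presburger formula $E$. The conservation theorems of Amat, Berthomieu and Dal Zilio justify this step when the nets are $E$-equivalent. This hypothesis is undecidable, and it is too strong for reductions that are correct only in some contexts.

We replace it by a condition that is necessary and sufficient for conservation in a given context and all its restrictions. Our main result is that this condition, and $E$-equivalence itself, are decidable and Ackermann-complete when $N_2$ has at most $k$ firing sequences per observation, for a given $k$. The net $N_1$, the formula $E$ and the context are arbitrary. Both problems become undecidable if the number of firing sequences may grow linearly with the observation.

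The proof rests on a general property of Petri nets. Given Presburger families $I_w$ and $S_w$ of sets of markings, the parameters $w$ for which $S_w$ is exactly the set reachable from $I_w$ form a computable Presburger set.

## 1. Introduction

Structural reductions simplify a Petri net before its state space is explored. With *polyhedral abstraction* [1], a reduction is a triple $(N_1,E,N_2)$, where the formula $E$ records how to recover the markings of the initial net $N_1$ from those of the residual net $N_2$. The main theoretical results of [1] are its *conservation theorems*. They state that, when the two nets are $E$-equivalent, reachability and invariance queries on $N_1$ can be translated into queries on $N_2$.

These theorems leave the equivalence to be established by other means, and [1] ends by asking for a method to prove new reduction rules automatically. Amat, Dal Zilio and Le Botlan [2] showed that $E$-equivalence is undecidable. They also gave a decidable sufficient condition, *parametric equivalence*, which takes additional "coherency constraints" as input. This condition is not necessary, even when $N_2$ has one place and one transition (Sect. 7.1).

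In this paper, we prove a conservation theorem that assumes no equivalence and whose hypothesis can be decided for a large class of reductions. Call an observation sequence *exact* when $E$ maps the markings it reaches in $N_2$ onto those it reaches in $N_1$. It is easy to see that conservation holds in a context, and in all its restrictions, if and only if the context allows only exact observations.

The difficulty is to test this condition. It compares the state spaces of two different nets, and neither need be definable in Presburger arithmetic. We show that, when $N_2$ has a bounded number of firing sequences per observation, the test reduces to one reachability query. Nothing is required of $N_1$, which may be unbounded and have silent loops and repeated labels.

**Outline and contributions.** Section 2 fixes notations and lists the results we use. Section 3 gives the necessary and sufficient condition for conservation (Th. 2). Section 4 contains the main technical step: the parameters for which a formula describes a reachability set exactly form a Presburger set (Th. 6).

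Section 5 proves our main result, the effective conservation theorem (Th. 9). For $k$-ambiguous residual nets, it shows that conservation and $E$-equivalence are Ackermann-complete (Th. 10). For deterministic residual nets, the test consists of a check on the initial markings and an invariant of the reduced system, and inductive proofs can be lifted back to the initial net (Th. 12). Section 6 shows that bounded ambiguity cannot be relaxed to linear ambiguity. We discuss related work in Sect. 7.

## 2. Petri nets, contexts and Presburger sets

### 2.1 Behaviour and observations

A net $N$ has places $P$, transitions with flow vectors $\mathrm{Pre}(t),\mathrm{Post}(t)\in\mathbb N^P$, and an initial marking $m$. Each transition is labeled by a letter of a finite alphabet $\Sigma$ or by the silent action $\tau$.

We write $x\to x'$ for one firing step, and call $x$ an *ancestor* of $x'$ when $x\to^*x'$. Firing is *monotonic*: $x\to^*x'$ implies $x+p\to^*x'+p$ for all $p\in\mathbb N^P$.

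For a set $X$ of markings, $\mathrm{post}(X)$ is its set of successors and $\mathrm{post}^*(X)$ is the set reachable from it. A subscript restricts the label of the transitions used. The set $X$ is *inductive* when $\mathrm{post}(X)\subseteq X$.

The *observation* of a firing sequence is its sequence of labels, with $\tau$ erased. The set $R_N(\sigma)$ of markings reached with observation $\sigma$ satisfies
$$R_N(\epsilon)=\mathrm{post}_\tau^*(\{m\}),\qquad R_N(\sigma a)=\mathrm{post}_\tau^*(\mathrm{post}_a(R_N(\sigma))).\tag{1}$$
The language $L(N)=\{\sigma\mid R_N(\sigma)\neq\emptyset\}$ is prefix-closed.

A net is *$k$-ambiguous* when every word is the observation of at most $k$ firing sequences from $m$. It is *deterministic* when it is $1$-ambiguous. In that case no reachable marking enables a silent transition.

### 2.2 Contexts

A *context* is any net $M$ over $\Sigma$ with fresh places. The product $N\|M$ synchronizes transitions that carry the same letter and interleaves silent ones, so that
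$$R_{N\|M}(\sigma)=R_N(\sigma)\times R_M(\sigma).\tag{2}$$
This covers the products over different alphabets used in [1]: hide the private letters of $M$, and give $M$ a transition without arcs for each letter it ignores.

The *trivial context* $M_\top$ has no places and one transition per letter. A *restriction* of $M$ is a context $M'$ with $L(M')\subseteq L(M)$, such as $M$ itself or its product with another net.

### 2.3 Known results

All formulas are in Presburger arithmetic over $\mathbb N$. A *VASS* is a labeled net with an additional finite control, and its places are called counters. We equip it with a Presburger set of accepting configurations, coding control states as integers.

Let $A_0(n)=n+1$ and $A_{i+1}(n)=A_i^{n+1}(n)$. The class Ackermann contains the problems decidable in time $A_e(e)$, with $e$ primitive recursive in the input size.

**Fact 1** (see [8]). Presburger sets are the finite unions of *linear sets* $\{h+Qv\mid v\in\mathbb N^s\}$, where the base $h$ and the columns of $Q$, called periods, are natural vectors. They are also the Boolean combinations of linear inequalities and congruences. The standard conversions between these forms are primitive recursive.

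**Fact 2** ([16]; [7, 15]). There is a constant $c$ such that, in a VASS with $d$ counters, a reachable target is reached by a run of length at most $A_{d+c}(n)$, where $n\ge d$ is the size of the instance. Petri net reachability is Ackermann-hard.

The upper bound also applies when the source and target are finite unions of linear sets, since control loops can add or subtract periods without extra counters.

**Fact 3** ([13]; see also [12, Sect. 9]). If $X,Y$ are Presburger sets of markings and $\mathrm{post}^*(X)\cap Y=\emptyset$, then some inductive Presburger set contains $X$ and is disjoint from $Y$. It can be found by enumerating formulas.

**Fact 4** ([17]; see [6, Prop. 2.7]). The configurations of a VASS from which a given control state is reachable form an upward-closed set. Its minimal elements can be computed in elementary time.

## 3. Exact observations and conservation

A *rule* is any triple $(N_1,E,N_2)$, where $N_1,N_2$ are nets with initial markings $m_1,m_2$ and $E(x,y)$ is a formula. We use $x$, $y$ and $z$ for markings of $N_1$, $N_2$ and a context, and write $R_i$ for $R_{N_i}$. A place shared by both nets is represented by an equality in $E$. We set
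$$E[Y]=\{x\mid\exists y\in Y.\,E(x,y)\},\qquad E^{-1}[X]=\{y\mid\exists x\in X.\,E(x,y)\}.$$

**Definition 1 (Exact observation, conservative rule).** A word $\sigma\in\Sigma^*$ is *exact* when $R_1(\sigma)=E[R_2(\sigma)]$. The rule is *conservative in $M$* when every word of $L(M)$ is exact.

### 3.1 Relation with $E$-equivalence

In [1], the nets are *$E$-equivalent*, written $N_1\vartriangleright_E N_2$, when $E(m_1,m_2)$ holds and the following is true for every $\sigma$. Each marking of $R_1(\sigma)$ is related by $E$ to some marking, all the markings related to it lie in $R_2(\sigma)$, and the same holds with the two nets exchanged.

**Lemma 1 (Equivalence and exactness).** We have $N_1\vartriangleright_E N_2$ if and only if $E(m_1,m_2)$ holds, every word is exact, and $E^{-1}[E[R_2(\sigma)]]=R_2(\sigma)$ for every $\sigma$.

*Proof.* The conditions on $R_1(\sigma)$ give $R_1(\sigma)\subseteq E[R_2(\sigma)]$ and $E^{-1}[R_1(\sigma)]\subseteq R_2(\sigma)$. The symmetric conditions give the reverse inclusions. Conversely, the two resulting equalities imply all the conditions. It remains to substitute the first equality in the second. ∎

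### 3.2 Conservation in a context

The *$E$-transforms* of a formula $F(x,z)$ are
$$F^\exists(y,z)\triangleq\exists x.\,\big(E(x,y)\wedge F(x,z)\big),\qquad F^\forall(y,z)\triangleq\forall x.\,\big(E(x,y)\Rightarrow F(x,z)\big).$$
For invariants we use the universal form, as in [2, Cor. 2.7]. The existential form printed in [1] does not suffice: for its rule [CONCAT], it turns the non-invariant "the second place is empty" into a valid formula.

**Theorem 2 (Conservation in context).** For every rule and every context $M$, the following are equivalent.

1. The rule is conservative in $M$.
2. For every restriction $M'$ of $M$ and every $F$, formula $F$ is reachable in $N_1\|M'$ if and only if $F^\exists$ is reachable in $N_2\|M'$.
3. For every restriction $M'$ of $M$ and every $F$, formula $F$ is an invariant of $N_1\|M'$ if and only if $F^\forall$ is an invariant of $N_2\|M'$.

*Proof.* Items 2 and 3 are exchanged by negating $F$. Under item 1, Equation (2) shows that the reachable markings of $N_1\|M'$ form the set $\bigcup_\sigma E[R_2(\sigma)]\times R_{M'}(\sigma)$. This gives item 2.

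Conversely, assume item 2 and take $\sigma\in L(M)$. Let $M'$ move one token along a line of places by reading $\sigma$. For a marking $x_0$, let $F$ state that $x=x_0$ and that the last place of the line is marked. Then $F$ is reachable exactly when $x_0\in R_1(\sigma)$, and $F^\exists$ exactly when $x_0\in E[R_2(\sigma)]$. Hence $\sigma$ is exact. ∎

By Lemma 1, the conservation theorems of [1, 2] follow by taking $M=M_\top$.

**Running example.** Net $N_1$ has three empty places $x_1,x_2,x_3$. A silent transition moves a token from $x_1$ to $x_2$, provided that $x_3$ is marked. Transition $a$ adds a token to $x_1$, and $b$ removes one from $x_2$. Transitions *on* and *off* add and remove a token in $x_3$.

Net $N_2$ has two empty places, with $a,b$ acting in the same way on $y_1$, and *on*, *off* on $y_2$. Take $E\triangleq(y_1=x_1+x_2)\wedge(y_2=x_3)$. The word $a$ is not exact, since $(0,1,0)\notin R_1(a)$, so the nets are not $E$-equivalent. In Sect. 5.4 we determine all the contexts in which this rule is conservative.

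## 4. Exact descriptions of reachability sets

In this section we fix a net with $n$ places and ignore its labels and initial marking. We use a relative version of the non-reachability cores of Jančar and Leroux [12], with the direction of firing reversed.

**Definition 2 (Core).** Let $H\subseteq W\subseteq\mathbb N^n$. A *core for $H$ in $W$* is a set $C\subseteq W\setminus\mathrm{post}^*(H)$ such that every marking of $W\setminus\mathrm{post}^*(H)$ has an ancestor in $C$.

Presburger cores in $\mathbb N^n$ are constructed in [12]. We need them in an arbitrary inductive Presburger set $S$. The obstacle is that translating a run may move its source out of $S$, even when its target stays in $S$. We therefore cut $S$ into layers within which large translations are safe.

### 4.1 Layers of an inductive set

Write $S$ as a Boolean combination of inequalities $\alpha_j\cdot x\ge\beta_j$, with integer coefficients, and of congruences modulo a common $\kappa\geq1$. A *type* consists of a truth value for each inequality and a vector of residues modulo $\kappa$. Each marking $x$ has a type $\mathrm{tp}(x)$. We write $\theta\models S$ when the formula for $S$ evaluates to true on type $\theta$.

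Let $\Pi=(\kappa\mathbb N)^n$. For $p\in\Pi$, the type $\theta\circ p$ is obtained from $\theta$ by making inequality $j$ true if $\alpha_j\cdot p>0$ and false if $\alpha_j\cdot p<0$. Everything else is unchanged. Given $x$, $\theta$ and $p,q\in\Pi$, for all large enough $\ell$ we have
$$\mathrm{tp}(x+\ell p)=\mathrm{tp}(x)\circ p,\qquad(\theta\circ p)\circ q=\theta\circ(p+\ell q).\tag{3}$$
The set of *directions* of $x$ is
$$\mathrm{dir}(x)=\{p\in\Pi\mid\mathrm{tp}(x)\circ p\models S\}=\{p\in\Pi\mid x+\ell p\in S\text{ for all large }\ell\}.$$
Note that $x\in S$ if and only if $0\in\mathrm{dir}(x)$. Since firing is monotonic and $S$ is inductive,
$$x\to^*x'\quad\text{implies}\quad\mathrm{dir}(x)\subseteq\mathrm{dir}(x').\tag{4}$$

The *layers* are the classes of $S$ for the relation $\mathrm{dir}(x)=\mathrm{dir}(x')$. There are finitely many, because $\mathrm{dir}(x)$ depends only on $\mathrm{tp}(x)$. They are computable Presburger sets, because the relation $p\in\mathrm{dir}(x)$ is Presburger.

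**Lemma 3 (Translation within a layer).** Let $W$ be a layer, $b\in W$ and $p_1,\dots,p_s\in\mathbb N^n$. Assume that the markings $b+\sum_iu_ip_i$, for $u\in\mathbb N^s$, all have the same type. Let $g\in W$ and let $B$ be a positive integer larger than every $|\alpha_j\cdot g-\beta_j|$. Then $g+\sum_iu_ip_i\in W$ whenever all $u_i\ge B$.

*Proof.* The residues are constant, so each $p_i$ is in $\Pi$. If inequality $j$ is true at $b$, then all the $\alpha_j\cdot p_i$ are nonnegative. If it is false, they are all nonpositive. With $p=\sum_ip_i$, we get $\mathrm{tp}(b)\circ p=\mathrm{tp}(b)$.

Let $g'=g+\sum_iu_ip_i$, with all $u_i\ge B$. If $\alpha_j\cdot p=0$, then $\alpha_j\cdot g'=\alpha_j\cdot g$. Otherwise $\alpha_j\cdot(g'-g)$ has the sign of $\alpha_j\cdot p$ and absolute value at least $B$. Hence $\mathrm{tp}(g')=\mathrm{tp}(g)\circ p$.

Let $q\in\Pi$. By (3), we have $q\in\mathrm{dir}(g')$ exactly when $p+\ell q\in\mathrm{dir}(g)$ for all large $\ell$. Likewise, $q\in\mathrm{dir}(b)$ exactly when $p+\ell q\in\mathrm{dir}(b)$ for all large $\ell$. Since $\mathrm{dir}(g)=\mathrm{dir}(b)$, we obtain $\mathrm{dir}(g')=\mathrm{dir}(b)$. This set contains $0$, so $g'$ lies in $S$, and therefore in $W$. ∎

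### 4.2 Construction of cores

We start with a linear set inside a single layer. The idea is to move from a marking to an ancestor that is closer to this set, for as long as possible.

**Lemma 4 (Core for a linear set).** Given a layer $W$ and a linear set $H\subseteq W$, we can compute a Presburger core for $H$ in $W$.

*Proof.* Let $H$ have base $h$ and period matrix $Q$. Write $|\cdot|$ for the $1$-norm and let $\mu(x)=\min_{g\in H}|x-g|$. This function is Presburger-definable. We construct a Presburger set $D$ such that:

- (a) every marking of $(W\setminus H)\cap\mathrm{post}^*(H)$ is in $D$;
- (b) every $x\in D$ has an ancestor $x'\in W$ with $\mu(x')<\mu(x)$.

Then $C=W\setminus(H\cup D)$ is a core. Indeed, it is disjoint from $\mathrm{post}^*(H)$ by (a). Given $x\in W\setminus\mathrm{post}^*(H)$, choose an ancestor of $x$ in $W$ that minimizes $\mu$. This ancestor is not in $H$, and by (b) it is not in $D$.

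*Blocks.* Let $\Gamma$ be the Presburger set of tuples of natural vectors $(x,v,e^+,e^-)$ such that
$$x\in W\setminus H,\qquad x=h+Qv+e^+-e^-,\qquad|e^+|+|e^-|=\mu(x).$$
Every $x\in W\setminus H$ occurs in such a tuple. A *block* is a linear subset of $\Gamma$, given by a base and periods, on which $\mathrm{tp}(x)$ is constant. By Fact 1, we can write $\Gamma$ as a finite union of blocks.

Consider a block with periods $(p_i,v_i,e_i^+,e_i^-)$, for $i\in1..s$, and set $\lambda_i=|e_i^+|+|e_i^-|$. Let $x(u)$ be the first component of its element with coefficients $u\in\mathbb N^s$. Since the block is contained in $\Gamma$, we have $p_i=Qv_i+e_i^+-e_i^-$. For all $u,u'\in\mathbb N^s$ and $g\in H$, we get
$$\mu(x(u+u'))=\mu(x(u))+\sum_iu'_i\lambda_i,\qquad\mu\Big(g+\sum_iu_i'p_i\Big)\le\sum_iu_i'\lambda_i.\tag{5}$$
The equality comes from the last constraint of $\Gamma$. The inequality holds because $g+Q\sum_iu'_iv_i\in H$.

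*Processing a block.* Using Fact 2, test whether some $x(u)$ is in $\mathrm{post}^*(H)$. If not, discard the block. Otherwise find $g\in H$ and $u^0$ with $g\to^*x(u^0)$, and take the least $B$ allowed by Lemma 3 for $g$.

Let $u'$ have all its entries at least $B$, and let $g'=g+\sum_iu'_ip_i$. Then $g'\in W$ by Lemma 3, and $g'\to^*x(u^0+u')$ by monotonicity. Since $\mu(x(u^0))>0$, Equation (5) gives $\mu(g')<\mu(x(u^0+u'))$. We can therefore add the linear set
$$\{x(u)\mid u_i\ge u_i^0+B\text{ for all }i\}$$
to $D$ while preserving (b).

Every other element of the block satisfies $u_i=c$ for some $i$ and some $c<u_i^0+B$. Each of these finitely many equations defines a block with $s-1$ periods, which we process recursively. The recursion terminates because $s$ decreases. Discarded blocks contain no marking of $\mathrm{post}^*(H)$, so (a) holds. ∎

We now assemble the layers. Within one layer, cores are combined as in [12, Props. 2.1 and 2.2].

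**Theorem 5 (Core in an inductive set).** Given Presburger sets $I\subseteq S$, with $S$ inductive, we can compute a Presburger core for $I$ in $S$.

*Proof.* The *entries* of a layer $W$ are the markings of $W\cap(I\cup\mathrm{post}(S\setminus W))$. Write this set as a union of linear sets $H_1,\dots,H_\nu$. Lemma 4 gives a core $C_j$ for each $H_j$ in $W$. Fact 3 gives an inductive Presburger set $J_j\supseteq H_j$ disjoint from $C_j$. Define
$$C_W=W\setminus\bigcup_jJ_j,\qquad K_W=\{x\in W\mid x\to^*c_\nu\to^*\dots\to^*c_1\text{ for some }c_j\in C_j\}.$$
Both sets equal $W$ when $\nu=0$. A marking of $K_W$ reaches each $C_j$, so it lies in no $J_j$. Hence $K_W\subseteq C_W$. We show that $\bigcup_WC_W$ is a core.

A run from $I$ stays in $S$, so its first marking in $W$, if any, is an entry. Thus $W\cap\mathrm{post}^*(I)\subseteq\bigcup_jJ_j$, and $C_W$ is disjoint from $\mathrm{post}^*(I)$.

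Now take $x\in S\setminus\mathrm{post}^*(I)$. Among its ancestors in $S$, choose $x_0$ with $\mathrm{dir}(x_0)$ minimal for inclusion, and let $W$ be its layer. By (4), all ancestors of $x_0$ in $S$ lie in $W$. None of them is in $I$, so none is an entry of $W$. Therefore $x_0$ and all its ancestors lie outside every $\mathrm{post}^*(H_j)$.

We can then choose an ancestor $c_1\in C_1$ of $x_0$, an ancestor $c_2\in C_2$ of $c_1$, and so on. The last marking of this sequence is an ancestor of $x$ in $K_W$, hence in $C_W$. ∎

### 4.3 Parameters

For a set $X\subseteq\mathbb N^r\times\mathbb N^n$ and a parameter $w\in\mathbb N^r$, let $X_w=\{x\mid(w,x)\in X\}$.

**Theorem 6 (Exact parameters).** Given a net and Presburger sets $I,S\subseteq\mathbb N^r\times\mathbb N^n$, the set $V=\{w\mid\mathrm{post}^*(I_w)=S_w\}$ is Presburger, and a formula for it can be computed.

*Proof.* Let $\Theta$ be the Presburger set of parameters $w$ such that $S_w$ is inductive and contains $I_w$. Clearly $V\subseteq\Theta$. Add $r$ isolated places to hold $w$, and restrict $I$ and $S$ to the parameters in $\Theta$. Theorem 5 then gives a core $C$ for $I$ in $S$.

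A parameter $w\in\Theta$ is outside $V$ exactly when some marking of $S\setminus\mathrm{post}^*(I)$ carries it. A marking and its ancestors carry the same parameter, so this happens exactly when $C_w\neq\emptyset$. Hence $V=\{w\in\Theta\mid C_w=\emptyset\}$. ∎

The proof of Th. 5 shows that $\bigcup_W K_W$ is also a core. This gives a second description of $V$, which we use for the complexity bound:
$$w\notin V\iff w\notin\Theta\ \text{ or some marking of some }K_W\text{ carries }w.\tag{6}$$

Equality cannot be replaced by inclusion in Th. 6. With $I_w=\{m\}$ and $S_w=\{w\}$, the condition $S_w\subseteq\mathrm{post}^*(I_w)$ defines the reachability set itself, which need not be Presburger.

## 5. Deciding conservation

### 5.1 Observers

To apply Th. 6, we need to describe the sets $R_2(\sigma)$ with a fixed number of integer parameters.

**Definition 3 (Observer).** An *observer* of a net $N$ is a VASS $O$ over $\Sigma$, together with a Presburger family $(Y_c)$ of sets of markings of $N$ indexed by the configurations of $O$. We require that $O$ accepts every word $\sigma$, and that $Y_c=R_N(\sigma)$ for every accepting configuration $c$ reached by reading $\sigma$.

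The next construction follows the method used by Czerwiński and Hofman [6] to complement boundedly ambiguous languages. We first pass to a boundedly ambiguous finite automaton, and then freeze counters to certify that a run is blocked. We give the proof because we need the markings as well as the language.

**Lemma 7 (Bounded ambiguity).** Given $k$ and a $k$-ambiguous net $N$, we can compute an observer of $N$ in primitive recursive time.

*Proof.* *Removing silent transitions.* No reachable marking enables a silent sequence of length $k$, since its prefixes would give $k+1$ firing sequences with the same observation. So each firing sequence splits uniquely as $\varrho_0(t_1\varrho_1)\cdots(t_l\varrho_l)$, with each $t_i$ visible and each $\varrho_i$ silent of length less than $k$.

Replace each possible factor by a single transition with the same enabling condition and effect. Label the factors $\varrho_0$ with a fresh letter $\sharp$, and use two extra places to force $\sharp$ to occur first and only once. The new net is $k$-ambiguous. An observer for it gives one for $N$, by reading the initial $\sharp$ silently and projecting away the extra places. We may thus assume that $N$ has no silent transition.

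*A finite over-approximation.* Consider the VASS that runs $k+1$ copies of $N$ on the same word, and records in its control which copies have fired identical sequences so far. Let $U$ be the set of configurations that can reach the state "all sequences are distinct". The initial configuration is not in $U$. By Fact 4, we can compute a bound $B$ on the entries of the minimal elements of $U$.

For a vector $v$ over $\mathbb N\cup\{\omega\}$, let $\lceil v\rceil$ be obtained by replacing the entries larger than $B$ with $\omega$. Let $\widehat N$ be the finite automaton that starts in $\lceil m\rceil$ and reads transition $t$ from $v\ge\mathrm{Pre}(t)$ to $\lceil v-\mathrm{Pre}(t)+\mathrm{Post}(t)\rceil$. Call the sequences it reads *candidates*. Every firing sequence is a candidate.

We claim that each word is the observation of at most $k$ candidates. Call a configuration $\gamma$ of the product, possibly with entries $\omega$, *high* when it dominates a minimal element of $U$ with the same control state. If $\lceil\gamma\rceil$ is high then so is $\gamma$, by the choice of $B$. If a successor of $\gamma$ is high then so is $\gamma$, as we see by replacing $\omega$ with a large integer. Reading $k+1$ distinct candidates in parallel would end in a high configuration. Going backwards, the initial configuration would be in $U$, a contradiction.

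*The observer.* The VASS $O$ chooses $j\in0..k$ and guesses $j$ candidates for its input, letter by letter. Its control stores their states in $\widehat N$ and which of them differ. It also counts all the candidates for the input that end in each state of $\widehat N$. By the claim, this takes finitely many control states.

Each guess has its own copy of the places of $N$, initially marked with $m$, on which its transitions are fired. At any transition $t$ the copy may *stop* instead of firing. Its counters are then frozen, and $t$ is recorded. The candidate is still followed in $\widehat N$.

A configuration is accepting when the guesses are distinct, $j$ is the total number of candidates, and each stopped copy disables its recorded transition. Let $Y_c$ be the set of markings held by the copies that have not stopped.

Every word is accepted, by guessing all its candidates and stopping each one at its first disabled transition, if any. In any accepting run on $\sigma$, the copies that have not stopped are exactly the firing sequences with observation $\sigma$. Hence $Y_c=R_N(\sigma)$. ∎

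Many nets of unbounded ambiguity also have observers.

**Lemma 8 (Further observers).** We can compute an observer of:

1. any bounded net;
2. the product $N\|N'$, given observers of $N$ and $N'$;
3. the net $N_1$, given a rule $(N_1,E,N_2)$ conservative in $M_\top$ and an observer of $N_2$.

*Proof.* For item 1, apply the subset construction to the reachability graph. For item 2, take the product of the observers and use (2). For item 3, keep the VASS and replace $Y_c$ by $E[Y_c]$. ∎

### 5.2 The effective conservation theorem

A context that allows an inexact word also allows a shortest one. It is therefore enough to detect the first step at which exactness fails, and Th. 6 makes this a Presburger test.

**Theorem 9 (Effective conservation).** Let $(N_1,E,N_2)$ be a rule. Assume that $N_2$ is $k$-ambiguous for a given $k$ or, more generally, that an observer of $N_2$ is given. We can compute a VASS $Z$ such that, for every context $M$, the three conditions of Th. 2 hold if and only if $Z$ accepts no word of $L(M)$. These conditions are therefore decidable. The statement $N_1\vartriangleright_EN_2$ is also decidable.

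*Proof.* Let $(O,Y)$ be an observer of $N_2$. For configurations $c,c'$ of $O$ and $a\in\Sigma$, define the following predicates, where successors are taken in $N_1$:
$$V_\epsilon(c')\iff\mathrm{post}_\tau^*(\{m_1\})=E[Y_{c'}],$$
$$V_a(c,c')\iff\mathrm{post}_\tau^*\big(\mathrm{post}_a(E[Y_c])\big)=E[Y_{c'}].$$
They are computable Presburger predicates, by Th. 6 applied to the silent transitions of $N_1$.

The VASS $Z$ accepts $\epsilon$ when $O$ can reach, on $\epsilon$, an accepting configuration $c'$ with $\neg V_\epsilon(c')$. On a word $\sigma a$, it runs one copy of $O$ on $\sigma$ and another on $\sigma a$, guessing which letter is the last. It accepts when the copies end in accepting configurations $c,c'$ with $\neg V_a(c,c')$.

By (1), $Z$ accepts $\epsilon$ exactly when $\epsilon$ is not exact. Now suppose that $\sigma$ is exact. Accepting configurations $c,c'$ for $\sigma$ and $\sigma a$ exist, and every such pair satisfies $E[Y_c]=R_1(\sigma)$ and $Y_{c'}=R_2(\sigma a)$. By (1) again, $Z$ accepts $\sigma a$ exactly when $\sigma a$ is not exact.

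Recall that $L(M)$ is prefix-closed. If all its words are exact, then $Z$ accepts none of them. Otherwise $Z$ accepts a shortest inexact word of $L(M)$. Whether $Z$ accepts a word of $L(M)$ is a reachability query on the product of $Z$ and $M$.

For the equivalence we use Lemma 1. We check $E(m_1,m_2)$ and conservation in $M_\top$. We also check that $O$ reaches no accepting configuration $c$ with $E^{-1}[E[Y_c]]\neq Y_c$, which is one more reachability query. ∎

### 5.3 Complexity and families of rules

**Theorem 10 (Complexity).** With $k$ given in the input, the following problems are Ackermann-complete:

1. whether a rule with a $k$-ambiguous residual net is conservative in a given context;
2. whether $N_1\vartriangleright_EN_2$, when one of the two nets is $k$-ambiguous.

Both are already hard when the two nets are deterministic.

*Proof.* For hardness, take a net $N$ and a target marking $m_f$, and give each transition its own letter. Let $N_1=N_2=N$ and $E\triangleq(x=y)\wedge(y\ne m_f)$. Conservation in $M_\top$ and $E$-equivalence both hold exactly when $m_f$ is unreachable. We conclude with Fact 2.

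For the upper bound, equivalence is symmetric, so we may assume that $N_2$ is the $k$-ambiguous net. Call a quantity *small* when it has a primitive recursive bound in the input size. The observer is computed in small time. So are the sets $\Theta$, the layers, the sets $H_j$ and the initial blocks of Sect. 4, since none of them requires a reachability query.

In Lemma 4, each block causes one query with a small number of counters. By Fact 2, exhaustive search answers it and finds $g$ and $u^0$. For a block of size $l$, the time spent, and hence the number and size of its sub-blocks, is at most $A_e(l)$ for a fixed small $e$. The recursion depth is small. Iterating $A_e$ a small number of times on a small argument stays below $A_{e'}(e')$ for some small $e'$. All the cores $C_j$ are thus computed within a bound of this form.

We do not compute the invariants $J_j$. Instead, $Z$ tests the negations of $V_\epsilon$ and $V_a$ using (6). To test $K_W$, it silently guesses a marking and stores it in $\nu+1$ copies. It then fires the same transitions on all the copies not yet frozen, and freezes them one after the other. The accepting condition checks that the copies lie in $W,C_\nu,\dots,C_1$ and carry the required parameter.

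The final queries have a small number of counters and size at most $A_{e''}(e'')$, with $e''$ small. A last application of Fact 2 gives the bound. ∎

The rules of [1] have integer parameters in their initial markings. We can check all the instances of such a rule at once.

**Corollary 11 (Families of rules).** Let $\mathit{Init}$ be a Presburger set of pairs $(m_1,m_2)$ of initial markings, and assume that $N_2$ is $k$-ambiguous from each such $m_2$, for one given $k$. We can decide whether all instances of the rule are conservative in a given context, and whether all are $E$-equivalences.

*Proof.* The bound $B$ of Lemma 7 does not depend on the initial marking. Let the observer start by silently guessing a pair $(m_1,m_2)$, storing it in frozen counters, and loading $m_2$ in its working copies. It also guesses the initial state of $\widehat N$. The accepting condition checks this last guess and membership in $\mathit{Init}$.

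In the proof of Th. 9, we require the two copies of $O$ to store the same pair, and read $m_1$ from $c'$ in $V_\epsilon$. Each query now searches for a failure over all instances. The remaining condition, $\mathit{Init}\Rightarrow E$, is Presburger. ∎

### 5.4 Deterministic residual nets

When $N_2$ is deterministic, conservation can be checked on the reduced system itself. Define the *guards*
$$G_\tau(y)\iff\mathrm{post}_\tau(E[\{y\}])\subseteq E[\{y\}],$$
$$G_a(y)\iff\mathrm{post}^*_\tau\big(\mathrm{post}_a(E[\{y\}])\big)=E[\mathrm{post}_a(\{y\})].$$
By Th. 6, they are Presburger formulas, computable from the rule alone. For a context $M$, let $\mathrm{ENBL}_a(z)$ state that $z$ enables a transition of $M$ labeled $a$, and let
$$G_M(y,z)\triangleq G_\tau(y)\wedge\bigwedge_{a\in\Sigma}\big(\mathrm{ENBL}_a(z)\Rightarrow G_a(y)\big).$$
An *inductive invariant* is an inductive set that contains the initial marking.

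**Theorem 12 (Guards and lifting of proofs).** Assume that $N_2$ is deterministic.

1. The rule is conservative in $M$ if and only if $\epsilon$ is exact and $G_M$ is an invariant of $N_2\|M$.
2. Assume that $\epsilon$ is exact. If $J$ is an inductive invariant of $N_2\|M$ that implies $G_M\wedge F^\forall$, then $\exists y.\,(E(x,y)\wedge J(y,z))$ is an inductive invariant of $N_1\|M$ that implies $F$.
3. A Presburger formula $J$ as in item 2 exists whenever the rule is conservative in $M$ and $F$ is an invariant of $N_1\|M$.

*Proof.* If $\sigma$ is exact and $R_2(\sigma)=\{y\}$, then (1) shows that $G_\tau(y)$ holds, and that $G_a(y)$ holds exactly when $\sigma a$ is exact.

Assume the rule is conservative in $M$, and let $(y,z)$ be reached with observation $\sigma$. If $z$ enables $a$, then $\sigma a\in L(M)$. Hence $G_M(y,z)$ holds. For the converse, we use induction on the length of words. Take $\sigma a\in L(M)$ with $\sigma$ exact. If $R_2(\sigma)$ is empty, so is $R_1(\sigma)$, and $\sigma a$ is exact. Otherwise $R_2(\sigma)=\{y\}$, and some $z\in R_M(\sigma)$ enables $a$. The marking $(y,z)$ is reachable, so $G_a(y)$ holds and $\sigma a$ is exact. This proves item 1.

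For item 2, the lifted formula implies $F$ because $J$ implies $F^\forall$. It holds initially because $m_1\in R_1(\epsilon)=E[\{m_2\}]$. Suppose that $E(x,y)\wedge J(y,z)$ holds. After a silent step of $N_1$ we can keep the witness $y$, by $G_\tau$. After a silent step of $M$ we can keep it because $J$ is inductive. After a joint step labeled $a$ to $(x',z')$, the guard $G_a(y)$ gives an $a$-successor $y'$ of $y$ with $E(x',y')$, and $J(y',z')$ holds since $J$ is inductive.

For item 3, formula $G_M\wedge F^\forall$ is an invariant of $N_2\|M$ by item 1 and Th. 2. We conclude with Fact 3. ∎

In our running example, $\epsilon$ is exact, $G_a$ is the formula $y_2\ge1$, and all other guards are valid. Indeed, after $a$ the only missing marking is the one with $x_1=0$, and the silent transition reaches it exactly when $x_3$ is marked. The rule is therefore conservative in $M$ if and only if $N_2\|M$ never fires $a$ while $y_2$ is empty.

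## 6. Limits of decidability

We show that a linear bound on ambiguity is not enough, even when each observation leaves at most two possible markings. The construction uses Jančar's technique [11] of simulating a counter machine without zero tests and detecting the runs that cheat.

**Theorem 13 (Linear ambiguity).** There is a fixed rule for which conservation in a given finite-state context is undecidable. Its formula $E$ is the identity, its nets have no silent transitions, and in each net a word $\sigma$ has at most $|\sigma|+1$ firing sequences, which reach at most two markings. Moreover, $E$-equivalence is undecidable for the class of rules with these properties.

*Proof.* Fix a deterministic counter machine whose halting problem, on input $n$ in its first counter, is undecidable. Net $N_2$ has a place for each location and each counter, an initially marked loading location, and two places $f_0,f_1$, with one token initially in $f_0$. Its transitions are as follows.

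- At the loading location, *in* increments the first counter and *go* starts the machine.
- Each increment, decrement and zero branch has its own letter and a transition that simulates it. The zero branch performs no test.
- Each zero branch has a second transition, with the same letter. It also requires the tested counter to be positive, leaves this counter unchanged, and moves the token from $f_0$ to $f_1$.
- A transition *halt* consumes the tokens in the halting location and in $f_1$.

Net $N_1$ has one more transition labeled *halt*, which consumes the tokens in the halting location and in $f_0$. In both nets, a firing sequence is determined by its observation and by the step, if any, at which $f_1$ becomes marked. The observation determines the location and the counters. This gives the stated bounds.

Words without *halt* are exact, and nothing can fire after *halt*. A word $\sigma\,\mathit{halt}$ is inexact precisely when $\sigma$ leads to the halting location and cannot mark $f_1$. This means that $\sigma$ never takes a zero branch on a positive counter, so it describes a true halting computation.

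Let $M_n$ be a deterministic finite-state context whose language consists of the prefixes of $\mathit{in}^n\,\mathit{go}\,\Sigma^*$. The rule is conservative in $M_n$ exactly when the machine does not halt on $n$. By (2) and Lemma 1, this is also when $N_1\|M_n$ and $N_2\|M_n$ are equivalent for the identity relation. These products satisfy the same bounds. ∎

The quantification over restrictions in Th. 2 also matters for decidability. Take two nets with a distinct letter on each transition, and let $E$ be the identity. Conservation of all formulas for $M'=M_\top$ alone then means that the nets have the same reachability set, which is undecidable [9].

## 7. Related work and conclusion

We have replaced the hypothesis of the conservation theorems by a condition that is necessary and sufficient for a context and its restrictions. This condition is decidable when the residual net has bounded ambiguity, and undecidable for linear ambiguity.

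### 7.1 Related work

Exactness is the net-abstraction property of Berthomieu, Le Botlan and Dal Zilio [5], required separately for each observation. Theorem 2 is a direct consequence of this definition, and our main contribution is to make it effective.

The closest work is the decision procedure for parametric equivalence in [2]. It does not bound ambiguity, but it decides a stronger relation. For instance, let $N_1$ have two transitions labeled $a$, which add a token to $x_1$ and to $x_2$ respectively, and let $N_2$ count the occurrences of $a$ in a place $y$. From the empty markings, these nets are equivalent for $y=x_1+x_2$. Coherency constraints that contain these markings must contain all reachable ones. Condition (S3) of [2] would then require a silent run from $(1,0)$ to $(0,1)$. So no parametric equivalence proves this statement, whereas Th. 9 applies to it.

Whether a Presburger set equals the reachability set of a net is decidable, by results of Hauschildt [10] and Leroux [14]. Our application needs such an equality for all the parameters reachable in *another* system, and these need not form a Presburger set. Theorem 6 handles this by computing the set of correct parameters.

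Cores, the use of a decreasing measure, and the combination of cores through chains or inductive invariants are due to Jančar and Leroux [12]. Up to reversing the net, their Theorem 9.3 is the case $S=\mathbb N^n$ of our Th. 5. The extension to arbitrary inductive sets relies on the layers of Sect. 4.1, where $\theta\circ p$ adapts the usual composition of sign vectors in a hyperplane arrangement. The recursion on blocks follows Valk and Jantzen [18].

Czerwiński and Hofman [6] decide the inclusion of an arbitrary VASS language in a boundedly ambiguous coverability language. Exactness also requires an inclusion in the opposite direction, into the behaviour of the unrestricted net $N_1$. This is the part that needs Sect. 4.

Finally, the quantifier elimination procedure of [3] simplifies $E$-transforms once an equivalence is known, and is complementary to our results. Lifting proofs through polyhedral reductions is mentioned as a goal in [4]. Theorem 12 achieves it for one rule with a deterministic residual net, in any context where the rule is conservative.

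### 7.2 Future work

We have not implemented our procedure. The deterministic case is the natural starting point, since the guards are computed once per rule and each use then adds one invariant query on the reduced system. It would also be useful to characterize the nets that have an observer, beyond those given by Lemmas 7 and 8.
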